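# Basis Identification from Random Sparse Samples: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gribonval and Schnass showed that a sufficiently incoherent basis of $\mathbb R^K$ is, with high probability, a local minimum of the $\ell_1$-criterion for dictionary learning, given enough noiseless training signals with Bernoulli-Gaussian coefficients. This article gives a short, self-contained proof of their theorem, including its explicit probability bound. The function that decides local minimality is piecewise linear, so it only has to be tested in directions orthogonal to $K-2$ of the coefficient vectors. Each such direction is independent of the other samples, and two scalar Chernoff bounds finish the proof. The argument covers every basis whose $\ell_2$-coherence $\mu$ is below $1-p$, where $p$ is the probability of a nonzero coefficient. For fixed $p$ and a fixed gap $1-p-\mu>0$, a number of samples linear in $K$ suffices.

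**Keywords:** basis identification, $\ell_1$-minimisation, Bernoulli-Gaussian model, sample compression

## I. Introduction

Sparse methods need a dictionary. When no good one is known for a class of signals, it has to be learned from examples, and a natural choice is the dictionary in which the examples have coefficients of smallest $\ell_1$-norm. This criterion is not convex. A first test of its soundness is therefore whether the dictionary that generated the data is at least a local minimum.

Gribonval and Schnass [1, Theorem 4.1] proved this for incoherent bases and Bernoulli-Gaussian coefficients, with of the order of $K\log K$ samples. A detailed analysis appears in their journal article [2]. Geng, Wang and Wright [3] treated overcomplete dictionaries. For bases, Wu and Yu [4] found a sufficient and almost necessary condition at the population level and carried it over to $O(K\log K)$ samples. Wang, Wu and Yu [5] studied sharp local minima under more general coefficient models.

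The proof in [1] starts from an algebraic condition for local minimality, which is established separately. It conditions on the number of zeros in each row of the coefficient matrix. It then inscribes a ball in a random image of a cube, using an $\varepsilon$-net and an operator norm bound, and shows that a certain random vector lies in this ball. In total it uses Hoeffding's inequality and four further concentration inequalities.

Here the net is replaced by a finite set of test vectors determined by the data. There is no approximation error to control, and the zero and nonzero coefficients can be treated in a single sum. The device of a union bound over objects determined by a few samples is classical. It underlies the sample compression bounds of Littlestone and Warmuth [6] and the facet-counting arguments for random polytopes [7], [8]. We have not seen it applied to this problem. Apart from elementary inequalities, the only outside fact in the proof is that a pointed polyhedral cone is generated by its extreme rays.

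Section II fixes the notation, and Section III proves a deterministic condition for local minimality. Section IV states and proves the main theorem and deduces the bound of [1]. Section V compares the proofs and notes the limits of the result.

## II. Learning a Basis via $\ell_1$-Minimisation

Let $K\ge2$, and let $\mathcal D$ be the set of real $K\times K$ matrices whose columns have unit Euclidean norm. We observe $Y=\Phi X$, where $\Phi=(\varphi_1,\dots,\varphi_K)\in\mathcal D$ is invertible. The $K\times N$ matrix $X$ has entries $x_{kn}$, columns $x_n$ and rows $x^k$. The $\ell_1$-criterion assigns to a basis $\Psi=(\psi_1,\dots,\psi_K)\in\mathcal D$ the cost
$$\mathcal C_1(\Psi,Y)=\|\Psi^{-1}Y\|_1,$$
where $\|\cdot\|_1$ is the sum of the absolute values of all entries. Every matrix close to $\Phi$ is invertible, so singular dictionaries play no role in local questions.

As in [2], we use the $\ell_2$-coherence of the basis and the largest row norm of the coefficients,
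$$\mu=\max_k\Big(\sum_{j\ne k}\langle\varphi_k,\varphi_j\rangle^2\Big)^{1/2},\qquad \gamma=\max_k\|x^k\|_1 .$$
In the notation of [1], $\mu=\max_k\|\bar m_k\|_2$.

## III. A Local Identifiability Condition

Define
$$h(s,t)=\begin{cases}\operatorname{sign}(s)\,t,&s\ne0,\\ |t|,&s=0.\end{cases}$$
On the hyperplane $H_k=\{z\in\mathbb R^K: z_k=0\}$ put
$$F_k(z)=\sum_{n=1}^N h\big(x_{kn},\langle x_n,z\rangle\big).$$
This is the rate at which $\|x^k\|_1$ changes when the other rows are added to $x^k$ with weights proportional to $z$.

The next lemma is a variant of [2, Theorem 4.1], which is obtained there from directional derivatives on the constraint manifold. We compare the two costs directly. Wang, Wu and Yu [5] also work with direct inequalities for the cost.

**Lemma 3.1.** *Suppose that for some $\alpha>\mu\gamma$,*
$$F_k(z)\ge\alpha\|z\|_2\qquad\text{for all $k$ and all } z\in H_k. \tag{1}$$
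*Then $\Phi$ is a strict local minimum of $\mathcal C_1(\cdot,Y)$ on $\mathcal D$.*

*Proof.* For $\Psi\in\mathcal D$ close to $\Phi$, set
$$A=\Psi^{-1}\Phi,\qquad \nu=\max_k\Big(\sum_{j\ne k}\langle\psi_k,\varphi_j\rangle^2\Big)^{1/2}.$$
By continuity there is a neighbourhood of $\Phi$ in which $A$ has positive diagonal and $\nu\gamma<\alpha$. The cost of $\Psi$ is $\|AX\|_1$. Let $z^k\in H_k$ be the $k$-th row of $A$ with its diagonal entry replaced by zero.

For all real $c,s,t$ we have $|cs+t|\ge c|s|+h(s,t)$. Applying this to each entry $A_{kk}x_{kn}+\langle x_n,z^k\rangle$ of $AX$ and using (1) gives
$$\|AX\|_1\ge\sum_k A_{kk}\|x^k\|_1+\alpha\sum_k\|z^k\|_2. \tag{2}$$
On the other hand $\varphi_j=\sum_kA_{kj}\psi_k$, so
$$1=\langle\varphi_j,\varphi_j\rangle\le A_{jj}+\sum_{k\ne j}|A_{kj}|\,|\langle\psi_k,\varphi_j\rangle|.$$
Multiply by $\|x^j\|_1$ and sum over $j$. In the double sum, use $\|x^j\|_1\le\gamma$ and then Cauchy-Schwarz for each fixed $k$. This gives
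$$\|X\|_1\le\sum_k A_{kk}\|x^k\|_1+\nu\gamma\sum_k\|z^k\|_2. \tag{3}$$
By (2) and (3), $\|AX\|_1>\|X\|_1$ unless $A$ is diagonal. If it is diagonal, the unit norms of the columns force $\Psi=\Phi$. ∎

## IV. Probabilistic Analysis

### A. The Model

As in [1], let $x_{kn}=\varepsilon_{kn}g_{kn}$. The $g_{kn}$ are standard Gaussian, and $\varepsilon_{kn}$ equals one with probability $p\in(0,1)$ and zero otherwise. All these variables are independent. We write
$$\kappa=\mathbb E|g_{kn}|=\sqrt{2/\pi}=0.797\ldots$$
and denote by $\mathcal E$ the event that $\Phi$ is not a strict local minimum of $\mathcal C_1(\cdot,\Phi X)$ on $\mathcal D$.

### B. Geometric Idea

The hyperplanes $\langle x_n,z\rangle=0$ cut $H_k$ into cones, and $F_k$ is linear on each of them. Since the norm is convex, it is enough to check (1) on the edges of these cones.

The space $H_k$ has dimension $K-1$, so an edge is determined by being orthogonal to $K-2$ columns of $X$. Along that edge these columns contribute nothing to $F_k$, and all the other columns are independent of them. What remains to be estimated is a sum of independent real random variables.

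### C. Main Theorem

**Theorem 4.1.** *In the model above, let $\Phi\in\mathcal D$ be a basis with $\delta:=1-p-\mu>0$, and let $N\ge K$. Then*
$$\mathbb P(\mathcal E)\le K\exp\Big(-\frac{\delta^2pN}{576}\Big)+2K\Big(\frac{4N}{K-1}\Big)^{K-1}\exp\Big(-\frac{\delta^2pN}{5}\Big). \tag{4}$$

The main theorem of [1] follows by comparing constants.

**Corollary 4.2.** *If $p<1/2$ and $\mu\le(1-2p)/10$, then for every $N$,*
$$\mathbb P(\mathcal E)\le2(K-1)\left[\exp\Big(-\frac{(1-2p)pN}{800}\Big)+\exp\Big((K-1)\log\Big(61\sqrt{\tfrac{K-1}{p}}\Big)-\frac{(1-2p)pN}{13}\Big)\right]. \tag{5}$$

Theorem 4.1 of [1] has a stricter coherence assumption, a lower bound on $N$, and two further positive terms on the right-hand side. It is therefore contained in Corollary 4.2.¹

¹ The statement is partly illegible in the copy of [1] available to us. We take the constants 13 and 800 from the simplified bound printed directly after it, and we read the coherence assumption as $\mu<(1-2p)/20$. In any case the parameter choices in [1, Section IV-E] require $\mu<0.06(1-2p)$. The implication does not depend on the form of the condition on $N$ or of the two further terms.

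For fixed $p$ and $\delta$, the bound (4) also removes the logarithmic factor from the number of samples.

**Corollary 4.3.** *Under the assumptions of Theorem 4.1,*
$$\mathbb P(\mathcal E)\le\exp\Big(K\log\frac{120}{\delta^2p}-\frac{\delta^2pN}{576}\Big).$$

This is the qualitative bound of [1, Theorem 4.2], with $K$ in place of $K\log K$. Our constants depend on $\delta$ as well as on $p$. Section V shows that this dependence, which is not mentioned in [1], cannot be avoided.

### D. Splitting the Probability

For each $k$ and each set $I\subset\{1,\dots,N\}$ of size $K-2$, the subspace
$$\{z\in H_k:\langle x_n,z\rangle=0\text{ for all }n\in I\}$$
is nonzero. Choose a unit vector $z_{k,I}$ in it by a measurable rule that uses only the columns indexed by $I$. For instance, project the standard basis vectors onto the subspace and normalise the first nonzero projection.

We use the following textbook fact [9, Section 8.8]. In a real vector space of dimension $r$, consider a cone that is defined by finitely many homogeneous linear inequalities and contains no line. Then each of its points is a nonnegative combination of generators of its extreme rays, and on each extreme ray some $r-1$ linearly independent defining inequalities hold with equality.

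**Lemma 4.4.** *Let $X$ be any $K\times N$ matrix with $N\ge K$, and fix $k$ and $\alpha>0$. If $F_k(\pm z_{k,I})\ge\alpha$ for all $I$ and both signs, then $F_k(z)\ge\alpha\|z\|_2$ for all $z\in H_k$.*

*Proof.* The linear forms $\langle x_n,\cdot\rangle$ on $H_k$ have rank $K-1$. Otherwise those indexed by some set $I$ of size $K-2$ would span them all, and we would have $F_k(z_{k,I})=0<\alpha$.

Given $z\in H_k$, choose signs $\tau_n\in\{-1,1\}$ such that $z$ lies in
$$C=\{w\in H_k:\tau_n\langle x_n,w\rangle\ge0\text{ for all }n\}.$$
By the rank statement, $C$ contains no line. Hence $z=\sum_ic_iw_i$ with $c_i\ge0$, where each $w_i\in C$ is a unit vector annihilated by $K-2$ linearly independent forms. These forms define a line in $H_k$, so $w_i=\pm z_{k,I}$ for the corresponding set $I$.

On $C$ we have $|\langle x_n,w\rangle|=\tau_n\langle x_n,w\rangle$, so $F_k$ agrees there with a linear function. Therefore
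$$F_k(z)=\sum_ic_iF_k(w_i)\ge\alpha\sum_ic_i\ge\alpha\|z\|_2. \qquad ∎$$

Now set
$$\Gamma=pN\Big(\kappa+\frac{\delta}{12}\Big),\qquad \alpha=pN\big((1-p)\kappa-0.7\,\delta\big).$$
Since $\kappa-0.7>1/12$ and $\mu<1$, we have
$$\alpha=pN\big(\mu\kappa+(\kappa-0.7)\delta\big)>\mu\Gamma\ge0.$$
By Lemmas 3.1 and 4.4, the event $\mathcal E$ can occur only if $\gamma>\Gamma$ or one of the test vectors fails. Thus
$$\mathbb P(\mathcal E)\le\sum_k\mathbb P\big(\|x^k\|_1>\Gamma\big)+\sum_{k,I,\pm}\mathbb P\big(F_k(\pm z_{k,I})<\alpha\big). \tag{6}$$

### E. Estimating the Two Probabilities

**Lemma 4.5.** *For $0\le\lambda\le1/2$ and a fixed unit vector $z\in H_k$,*
$$\mathbb E\,e^{\lambda|x_{kn}|}\le\exp\big(p(\lambda^2+\kappa\lambda)\big), \tag{7}$$
$$\mathbb E\,e^{-\lambda h(x_{kn},\langle x_n,z\rangle)}\le\exp\big(p(0.6\lambda^2-(1-p)\kappa\lambda)\big). \tag{8}$$

*Proof.* We use $1+t\le e^t$ for all $t$, and $e^t\le1+1.2\,t$ for $0\le t\le1/8$. For a standard Gaussian $g$, completing the square gives
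$$\mathbb E\,e^{\lambda|g|}=e^{\lambda^2/2}\big(1+\mathbb P(|g|\le\lambda)\big)\le(1+0.6\lambda^2)(1+\kappa\lambda)\le1+\kappa\lambda+\lambda^2 .$$
So the left side of (7) is at most $1+p(\lambda^2+\kappa\lambda)$, which proves (7).

For (8), put $\xi=\langle x_n,z\rangle$. This variable is symmetric, and it is independent of $x_{kn}$ because $z_k=0$. Given the indicators, it is a centred Gaussian with variance $\sigma^2=\sum_j\varepsilon_{jn}z_j^2\le1$, and $\mathbb E\sigma^2=p$. Hence
$$\mathbb E|\xi|=\kappa\,\mathbb E\sigma\ge\kappa p,\qquad \mathbb E\cosh(\lambda\xi)=\mathbb E\,e^{\lambda^2\sigma^2/2}\le1+0.6\,p\lambda^2 .$$
For $t\ge0$ we have $e^{-t}=\cosh t-\sinh t\le\cosh t-t$. The left side of (8) therefore equals
$$\begin{aligned}p\,\mathbb E\cosh(\lambda\xi)+(1-p)\,\mathbb E\,e^{-\lambda|\xi|}&\le\mathbb E\cosh(\lambda\xi)-(1-p)\lambda\,\mathbb E|\xi|\\&\le1+p\big(0.6\lambda^2-(1-p)\kappa\lambda\big),\end{aligned}$$
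which proves (8). ∎

*Proof of Theorem 4.1.* Markov's inequality and (7), with $\lambda=\delta/24$, give
$$\mathbb P\big(\|x^k\|_1>\Gamma\big)\le\exp\Big(pN\Big(\lambda^2-\frac{\lambda\delta}{12}\Big)\Big)=\exp\Big(-\frac{\delta^2pN}{576}\Big).$$
This accounts for the first term of (4).

Next fix $k$, $I$ and a sign, and condition on the columns indexed by $I$. The vector $z=\pm z_{k,I}$ is then fixed, and the terms of $F_k(z)$ with $n\in I$ vanish. The other $N-K+2$ columns are still independent and have their original distribution. Markov's inequality and (8), with $\lambda=\delta/2$, bound the conditional probability of $F_k(z)<\alpha$ by
$$\begin{aligned}&\exp\Big(\lambda\alpha+(N-K+2)\,p\,\big(0.6\lambda^2-(1-p)\kappa\lambda\big)\Big)\\&\qquad\le\exp\Big(pN(0.6\lambda^2-0.7\delta\lambda)+(K-2)p(1-p)\kappa\lambda\Big)\\&\qquad\le\exp\Big(-\frac{\delta^2pN}{5}+\frac{K-1}{8}\Big).\end{aligned}$$
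The same bound holds unconditionally. By the standard estimate $\sum_{i\le r}\binom Ni\le(eN/r)^r$ for $1\le r\le N$, the second sum in (6) has
$$2K\binom N{K-2}\le2K\Big(\frac{eN}{K-1}\Big)^{K-1}$$
terms. Since $e^{9/8}<4$, we obtain (4). ∎

### F. Recovering the Original Constants

Write $r=K-1$. For any $\theta>0$, the inequality $t\le e^t$ with $t=\theta N/r$ gives
$$\Big(\frac{4N}{r}\Big)^r\le\Big(\frac4\theta\Big)^re^{\theta N}. \tag{9}$$

*Proof of Corollary 4.2.* Put $q=1-2p$, and let
$$B=\big(61\sqrt{r/p}\,\big)^r e^{-qpN/13}$$
be the second exponential in (5). If $B\ge1/2$, the right side of (5) is at least one. So assume $B<1/2$, which forces $N>13r\log61\ge K$.

We have $\delta\ge\frac12+\frac{2q}5$, and hence $\delta^2\ge\frac14$ and $\delta^2\ge\frac{4q}5$. The first term of (4) is therefore at most $2r\,e^{-qpN/720}$, which is below the first term of (5). Moreover,
$$\frac{\delta^2}5-\frac4{61^2}\ge\delta^2\Big(\frac15-\frac{16}{61^2}\Big)\ge0.156\,q\ge\frac{2q}{13}.$$
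By (9) with $\theta=4p/61^2$, the second term of (4) is at most
$$2K\Big(\frac{61^2}{p}\Big)^re^{-2qpN/13}\le2KB^2\le2rB. \qquad ∎$$

*Proof of Corollary 4.3.* By (9) with $\theta=\delta^2p/10$, the right side of (4) is at most
$$3K\Big(\frac{40}{\delta^2p}\Big)^{r}e^{-\delta^2pN/576}.$$
Now use $3K\le3^K$. ∎

## V. Discussion

The proof consists of the two inequalities (2) and (3), the reduction to edges in Lemma 4.4, and two scalar moment bounds. Several steps of the earlier argument are no longer needed:

- Comparing costs directly avoids tangent spaces and duality.
- Keeping $F_k$ as one sum avoids conditioning on the number of zeros. It also avoids the vector concentration inequality for the columns with $x_{kn}\ne0$.
- Testing on edges avoids the net and the operator norm estimate. The fineness of that net is the source of the factor $\log K$ in [1].

The constants in Corollary 4.3 have to depend on the gap $\delta$. To see this, take $K=2$ and $\langle\varphi_1,\varphi_2\rangle=\mu=1-p-1/N$. Keep $\varphi_1$, and replace $\varphi_2$ by the normalisation of $\varphi_2-t\varphi_1$. The cost becomes
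$$\|x^1+tx^2\|_1+\|\varphi_2-t\varphi_1\|_2\,\|x^2\|_1.$$
With $e_2=(0,1)$, its right derivative at $t=0$ is
$$\big(F_1(e_2)-(1-p)\|x^2\|_1\big)+\frac{\|x^2\|_1}{N}.$$
The bracket is a sum of $N$ independent, identically distributed, centred variables with finite positive variance, and the last term converges to $\kappa p$. By the central limit theorem, the derivative is negative with probability tending to $1/2$. So no exponential rate depending only on $p$ can hold for all bases with $\mu<1-p$, and [1, Theorem 4.2] has to be read with a fixed gap. This does not affect the main theorem of [1], where $\delta\ge1/2$.

Like the theorem of [1], our result is local and concerns bases and noiseless data. We have not optimised the constants or the dependence on $p$ and $\delta$, and we do not recover the finer dual-norm condition of [4].
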